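# THE LEAST-CHANGE CHOLESKY UPDATE CONVERGES LOCALLY IN TWO VARIABLES AND CAN FAIL IN THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahmood's Cholesky update corrects the triangular factor of the Hessian approximation directly, through two triangular systems linked by an auxiliary vector. We ask what happens when this vector and the new factor are chosen to change the factor as little as possible in the Frobenius norm. In two variables the resulting unit-step method is locally q-superlinearly convergent, provided that the Hessian is positive definite and Hölder continuous at the minimizer. In every dimension $n\ge3$ we construct two infinitely differentiable, uniformly convex counterexamples. On one, the method converges but not q-superlinearly. On the other, it reaches a singular factor and cannot continue. Both failures occur from suitable starting data arbitrarily close to the minimizer and its exact factor.

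**Keywords:** Unconstrained Optimization, Cholesky Factorization, Least-Change Secant Update, Convergence

## INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ have a minimizer $x^*$ at which the Hessian is positive definite, with Cholesky factor $L^*$. Write $g_k=\nabla f(x_k)$ and consider the iteration

$$B_k=L_kL_k^T,\qquad B_ks_k=-g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{1}$$

Here $L_k$ belongs to the space $\mathcal L$ of lower triangular matrices.

Following the LU update of Hart (1990), Mahmood splits the quasi-Newton condition $B^+s=y$ as

$$L^+r=y,\qquad L^{+T}s=r, \tag{2}$$

and takes $r$ to be a multiple of $L^Ts$. For factors that need not be triangular, this choice leads to the BFGS update (Dennis and Schnabel, 1980). For triangular factors it can make (2) unsolvable. Take $f=|x|^2/2$ on $\mathbb R^2$, $L=I+\varepsilon e_2e_1^T$ and $s=h(-\varepsilon,1)^T$, with $\varepsilon,h\neq0$ small. Then $r_1=0\ne y_1$, although (2) requires $l_{11}^+r_1=y_1$. Thus the local convergence asserted in Theorem 2 of Mahmood's paper does not hold as stated.

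The natural remedy is to apply the least-change principle to $r$ as well. This gives

$$L_{k+1}\in\arg\min\{\|K-L_k\|_F:\ K\in\mathcal L,\ KK^Ts_k=y_k\}. \tag{3}$$

Is the method (1), (3) locally and q-superlinearly convergent?

Earlier work suggests that it should be. Least-change updates of the matrix itself have this property (Broyden, Dennis and Moré, 1973; Dennis and Walker, 1981). Dennis and Marwil (1982) updated a triangular factor directly, using restarts. Johnson and Austria (1983) obtained superlinear convergence by updating $U$ and $L^{-1}$. The general theory of Martínez (1990) allows the matrix to depend nonlinearly on its parameters. These results all concern projections onto affine sets, whereas the feasible set in (3) is curved.

We show that the answer is yes for $n=2$ under the usual Hölder condition (Theorem 1). For $n\ge3$ the answer is no, even for smooth uniformly convex functions (Theorem 2). We know of no earlier example in which orthogonal projection onto the secant equation, in a smooth coordinate system on the positive definite matrices, fails to give local convergence.

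Prescribing gradients first and interpolating a function afterwards is a known device, used recently by Liu, Li and Wen (2026). The new ingredient here is a way of making the method's own steps steer its matrix, so that the Chow–Rashevskii theorem applies.

## THE LEAST-CHANGE CHOLESKY UPDATE

Put $C=L^*$. Replace $x$ by $C^T(x-x^*)$, $g$ by $C^{-1}g$, and $L$ by $C^{-1}L$. The minimizer becomes $0$, its Hessian and factor become $I$, and the norm in (3) becomes

$$\|Z\|_C=\|CZ\|_F,$$

with inner product $\langle\cdot,\cdot\rangle$. All proofs use these coordinates. We write $E=B-I$ and

$$J_L(Z)=ZL^T+LZ^T.$$

For nonsingular $L$, the map $J_L$ is a bijection from $\mathcal L$ onto the symmetric matrices, because $L^{-1}J_L(Z)L^{-T}=L^{-1}Z+(L^{-1}Z)^T$.

Let $L$ be the Cholesky factor of a positive definite $B$, and let $s\ne0$. Define

$$T_B(s,g)=J_L(Z),\quad\text{where } Z\in\mathcal L \text{ minimizes } \|Z\|_C \text{ subject to } J_L(Z)s=g .$$

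This symmetric matrix is linear in $g$ and satisfies $T_B(s,g)s=g$.

**Lemma 1**

Let $B$ range over a compact set of positive definite matrices, and let $|s|=1$ and $y=Bs+g$. For $|g|$ small enough, (3) has a unique solution $L^+$. It is smooth in $(B,s,g)$, the distance $\|L^+-L\|_C$ is bounded above and below by positive multiples of $|g|$, and

$$B^+=B+T_B(s,g)+O(|g|^2). \tag{4}$$

Moreover, there is a vector $\lambda=O(|g|)$ such that

$$\langle L^+-L,Z\rangle=\lambda^TJ_{L^+}(Z)s\qquad\text{for all }Z\in\mathcal L. \tag{5}$$

**Proof**

The map $K\mapsto KK^Ts$ is a submersion near $L$, so there is a feasible point within $O(|g|)$ of $L$. Every minimizer is at least as close, and therefore satisfies the Lagrange equation (5) with $\lambda=O(|g|)$.

The system formed by (5) and the constraint has an invertible Jacobian in $(L^+,\lambda)$ at $(L,0)$. The implicit function theorem gives uniqueness and smoothness, and linearization gives (4). The lower bound on the distance follows from $g=(B^+-B)s$. ∎

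We denote $B^+$ by $U(B,s,g)$, and extend this by $U(B,hs,hg)=U(B,s,g)$ for $h\ne0$. In the iteration, $y_k=B_ks_k+g_{k+1}$. Hence, whenever Lemma 1 applies,

$$B_{k+1}=U(B_k,s_k,g_{k+1}),\qquad g_{k+1}=-E_ks_k+(y_k-s_k). \tag{6}$$

## THE CONVERGENCE OF THE UPDATE IN TWO VARIABLES

**Assumption I**

(a) $f$ is twice continuously differentiable near $x^*$.

(b) $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite.

(c) $\|\nabla^2f(x)-\nabla^2f(x^*)\|=O(|x-x^*|^\alpha)$ for some $\alpha>0$.

**Theorem 1**

Let $n=2$ and let Assumption I hold. If $(x_0,L_0)$ is close enough to $(x^*,L^*)$, then the method (1), (3) is well defined. It either terminates at $x^*$ or converges to $x^*$ q-superlinearly.

**Proof**

Put $\varepsilon_k=\|L_k-I\|_C$, $\sigma_k=|x_k|^\alpha$ and $d_k=|g_{k+1}|/|s_k|$. Fix a small $\varepsilon>0$, and start with $\varepsilon_0\le\varepsilon/2$ and $\sigma_0\le\varepsilon^3$. Suppose inductively that $\varepsilon_k\le\varepsilon$ for $k\le m$. The constants below are independent of $m$ and $\varepsilon$.

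For $k\le m$, Assumption I gives $|x_{k+1}|\le|x_k|/2$ and $|y_k-s_k|=O(\sigma_k)|s_k|$. So $d_k=O(\varepsilon)$, Lemma 1 applies, and $\varepsilon_{k+1}\le\varepsilon_k+O(d_k)$.

For $Z=L_{k+1}-I$ we have $J_{L_{k+1}}(Z)=E_{k+1}+ZZ^T$ and

$$\varepsilon_{k+1}^2=\varepsilon_k^2-\|L_{k+1}-L_k\|_C^2+2\langle L_{k+1}-L_k,Z\rangle .$$

Since $E_{k+1}s_k=y_k-s_k$, equation (5) yields a constant $c>0$ with

$$\varepsilon_{k+1}^2\le\varepsilon_k^2-c\,d_k^2+O(\sigma_k+d_k\varepsilon_k^2). \tag{7}$$

The term $d_k\varepsilon_k^2$ comes from the curvature of the feasible set. We claim that, for $1\le k<m$,

$$d_k=O(\sigma_{k-1})\qquad\text{or}\qquad \varepsilon_k=O(d_k+d_{k+1}). \tag{8}$$

Indeed, $|E_ks_{k-1}|=O(\sigma_{k-1})|s_{k-1}|$. As $n=2$, it follows that $E_k=\mu tt^T+O(\sigma_{k-1})$, where $\mu$ is an eigenvalue of largest modulus and $t$ is its unit eigenvector. By (6), $g_{k+1}/|s_k|$ lies within $O(\sigma_{k-1})$ of the line spanned by $t$.

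Suppose that $d_k$ exceeds a sufficiently large multiple of $\sigma_{k-1}$. Then $s_{k+1}=-B_{k+1}^{-1}g_{k+1}$ makes an angle of at most $\pi/3$ with that line. Therefore

$$|\mu|/2\le |E_ks_{k+1}|/|s_{k+1}|\le d_{k+1}+O(\sigma_{k+1}+d_k).$$

Since $\varepsilon_k=O(|\mu|)$, this proves (8).

By (8), $d_k\varepsilon_k^2=O\big(\sigma_{k-1}+\varepsilon(d_k^2+d_{k+1}^2)\big)$ for $1\le k<m$. For $k=0$ and $k=m$ this term is $O(\varepsilon^3)$. Summing (7), we obtain for small $\varepsilon$

$$\varepsilon_{m+1}^2+\frac c2\sum_{k=0}^m d_k^2\le\frac{\varepsilon^2}4+O(\varepsilon^3)\le\varepsilon^2 .$$

This completes the induction and shows that $d_k\to0$. Hence $|x_{k+1}|=o(|x_k|)$. ∎

## THE FAILURE OF THE UPDATE IN THREE VARIABLES

For $n=3$, the error $E$ can have one dominant eigenvalue while the steps stay near the plane orthogonal to its eigenvector. We shall create a small error in that plane, amplify it, and remove it. Each such cycle leaves a small change in the dominant part of $E$, and these changes can be made to accumulate.

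Until the proof of Theorem 2, let $n=3$ and

$$C=\begin{pmatrix}\delta&0&0\\ \beta&1&0\\0&0&1\end{pmatrix}.$$

For $p\neq0$, let $T=T_{I+pp^T}$ and let $t,w$ be an orthonormal basis of $p^\perp$. Define

$$R=w^TT(t,t)w,\qquad R'=t^TT(w,w)t,\qquad \Lambda=RR',$$

$$S=w^TT(t,w)w,\qquad \chi(\xi)=w^TT(t+\xi w,t)w .$$

Let $L(p)$ be the Cholesky factor of $I+pp^T$. Put $\mathcal E=\frac12\sum_i p_i\,\partial/\partial p_i$, and define the one-form $\omega=\langle\mathcal EL,dL\rangle$.

**Lemma 2 (Technical Lemma)**

There are $\beta,\rho,\delta_0>0$, a unit vector $u$, and a smooth orthonormal basis $t(p),w(p)$ of $p^\perp$ on the connected open set

$$\Omega=\{p:\ 0<|p|<\rho,\ \big|p/|p|-u\big|<\rho\},$$

such that the following hold on $\Omega$ for every $0<\delta\le\delta_0$.

(i) $|\Lambda|>2$.

(ii) $\chi$ has two simple nonzero roots $\xi_\pm$, smooth in $p$. With $S_\pm=S+1/\xi_\pm$, we have $S_\pm\ne0$ and $\xi_\pm-R'S_\pm\ne0$.

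(iii) The two matrices

$$F_\pm=\frac{R\,T(w,w)-T(t,t)}{\Lambda-1}-T(t+\xi_\pm w,t)$$

are linearly independent.

(iv) $\omega\wedge d\omega\ne0$.

The numbers $\beta$ and $\rho$ can be taken arbitrarily small, and $u$ arbitrarily close to the direction of $(2,-1,1)^T$.

**Proof**

We first compute $T$ at $B=I$ and $\delta=0$. Then $\|\cdot\|_C$ is a seminorm whose null space is spanned by $Z_0=(e_1-\beta e_2)e_1^T$. Put $N=Z_0+Z_0^T$. In this proof, subscripts on $s$, $g$ and $\lambda$ denote components.

If $s_1\neq0$, then $Ns=(2s_1-\beta s_2,-\beta s_1,0)^T\ne0$. The seminorm is then definite on the solutions of $J_I(Z)s=0$. So $T$ is well defined there, and is smooth in all its data, including $\beta$, $\delta$ and $B$. The Lagrange conditions are

$$T=\zeta N+\lambda s^T+s\lambda^T+2\,\mathrm{diag}(-\lambda_1s_1,\lambda_2s_2,\lambda_3s_3),\qquad \lambda^TNs=0,\qquad Ts=g, \tag{9}$$

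with unknowns $\zeta\in\mathbb R$ and $\lambda\in\mathbb R^3$. We use the orthogonal vectors

$$t_0=(0,1,1)^T,\qquad w_0=(1,1,-1)^T,\qquad u_0=(2,-1,1)^T.$$

Normalizing them only rescales $\xi$, $\chi$ and $S$ by nonzero constants.

*Step 1: $\beta=0$.* Here $\lambda_1=0$. The last two rows of $Ts=g$ are

$$\begin{pmatrix}s_1^2+4s_2^2+s_3^2&s_2s_3\\ s_2s_3&s_1^2+s_2^2+4s_3^2\end{pmatrix}\begin{pmatrix}\lambda_2\\ \lambda_3\end{pmatrix}=\begin{pmatrix}g_2\\ g_3\end{pmatrix},$$

and the first row determines $T_{11}$. This gives

$$T(w_0,w_0)=\frac17\begin{pmatrix}5&1&-1\\1&4&-2\\-1&-2&4\end{pmatrix}.$$

This matrix fixes $w_0$ and multiplies $t_0$ by $2/7$, so $R'=2/7$.

For $s=t_0+\xi w_0$ with $\xi\neq0$, and $g=t_0$, put $D=24+26\xi^2+35\xi^4$. Then

$$\lambda_2=\frac{4-6\xi+7\xi^2}{D},\qquad \lambda_3=\frac{4+6\xi+7\xi^2}{D},\qquad T_{11}=-\lambda^Ts,$$

$$w_0^TTw_0=\frac{8-70\xi^2}{D},\qquad u_0^TTw_0=\frac{28\xi^2-32}{D},\qquad u_0^TTt_0=-\xi\,u_0^TTw_0 .$$

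Thus $\xi_\pm=\pm2/\sqrt{35}$ are simple roots of $\chi$, and $u_0^TTw_0=-21/20$ at both.

*Step 2: $\beta\to0$.* Take the orthogonal vectors $t_\beta=(\beta/2,1,1)^T$ and $w_\beta=(1,1,-1-\beta/2)^T$. The quantities in Step 1, including the simple roots, vary continuously with $\beta$.

For $s=t_\beta$ we have $Ns=-\beta^2e_2/2$, so $\lambda_2=0$. The three rows of $Ts=g$ become

$$2\lambda_1+\tfrac\beta2\lambda_3=g_1,\qquad -\tfrac{\beta^2}2\zeta+\tfrac\beta2\lambda_1+\lambda_3=g_2,\qquad \tfrac\beta2\lambda_1+\big(5+\tfrac{\beta^2}4\big)\lambda_3=g_3 .$$

Consequently

$$\beta^2T(t_\beta,g)\to-4(g_2-g_3/5)\,e_1e_1^T.$$

It follows that $R\to-\infty$, $S\to-\infty$ and $T(t_\beta,t_\beta)/R\to3e_1e_1^T$. So (i) and (ii) hold for small $\beta$. Also

$$F_\pm\to\tfrac72\big(T(w_0,w_0)-3e_1e_1^T\big)-T(t_0+\xi_\pm w_0,t_0).$$

For these limits, $(u_0^TF_\pm t_0,\ u_0^TF_\pm w_0)=(-21\xi_\pm/20,\ -399/20)$. The two pairs are independent, which gives (iii).

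*Step 3: the form $\omega$.* The factor $L(p)$ is analytic and even in $p$. Let $Z_2(p)$ be its quadratic term. The leading term of $\omega$ is $\langle Z_2,dZ_2\rangle$, which is exact. Hence

$$\omega\wedge d\omega=\big(W(p;\beta,\delta)+O(|p|^8)\big)\,dp_1\wedge dp_2\wedge dp_3$$

uniformly for bounded $\beta,\delta$. Here $W$ is a polynomial, homogeneous of degree seven in $p$.

Put $(a,b,c)=(p_1^2,p_2^2,p_3^2)$ and $\pi_j=1+\sum_{i\le j}p_i^2$. Then $l_{jj}^2=\pi_j/\pi_{j-1}$, and $l_{ij}^2=p_i^2p_j^2/(\pi_j\pi_{j-1})$ for $i>j$. For $\beta=\delta=0$, the identity $4(\mathcal El)\,dl=(\mathcal E\log l^2)\,d(l^2)$ gives

$$4\omega=\Big(1+\frac1{\pi_1}\Big)d\frac{a(b+c)}{\pi_1}+\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big)d\frac{bc}{\pi_1\pi_2}+\frac1{2\pi_2}\,d\frac{b^2}{\pi_1^2}+\frac1{2\pi_3}\,d\frac{c^2}{\pi_2^2}.$$

The leading terms of $4\omega$ and $4\,d\omega$ are, respectively,

$$2(b+c)\,da+(2a+b+2c)\,db+(2a+2b+c)\,dc,$$

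$$-(a+b+2c)\,da\wedge db-(a+2b+c)\,da\wedge dc-(b+c)\,db\wedge dc .$$

Their product is $-[2(b+c)^2+a(c-b)]\,da\wedge db\wedge dc$. The bracket equals $8$ at $(4,1,1)$, so $W(u_0;0,0)\ne0$.

*Step 4: the choice of constants.* Let $u$ be the unit normal to $t_\beta,w_\beta$ that is close to $u_0/|u_0|$. Fix $\beta>0$ so small that Step 2 applies and $W(u;\beta,0)\ne0$. Extend the normalized pair $t_\beta,w_\beta$ to a smooth basis depending only on $p/|p|$. By continuity, (i)–(iv) hold when $\rho$ and $\delta_0$ are small. ∎

Fix $\delta\in(0,\delta_0]$. The constants in Lemmas 3–8 may depend on $\delta$.

**Definition 1**

A *chain* is a finite or infinite sequence of pairs $(B_k,g_k)$, with $\|E_k\|_F<\rho^2$ and $g_k\neq0$, that has the following properties. With $s_k=-B_k^{-1}g_k$, Lemma 1 applies at each step, $B_{k+1}=U(B_k,s_k,g_{k+1})$, and

$$|g_{k+1}|\le\tfrac14|g_k|,\qquad |\eta_k|\le e^{-1/|g_k|},\qquad\text{where }\eta_k=g_{k+1}+E_ks_k. \tag{10}$$

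A step is *exact* if $\eta_k=0$. A finite chain is *at rest* if $E_ks_k=0$ at its last index.

After an exact step we have $E_{k+1}s_k=0$. If this step is along an eigenvector of $E_k$, then $g_{k+1}$ and $s_{k+1}$ are parallel to $s_k$, so the chain comes to rest.

**Lemma 3**

Take either one infinite chain or a sequence of finite chains. In the second case, suppose that each chain starts with a gradient at most a quarter as long as the last gradient of the preceding chain.

If the first gradient is small enough, there is $f\in C^\infty(\mathbb R^3)$ with

$$\nabla f(0)=0,\qquad \nabla^2f(0)=I,\qquad \tfrac12I\preceq\nabla^2f\preceq2I,$$

on which the method generates each of the chains. The iterates are $x_k=g_k+O(e^{-1/|g_k|})$, and $x_k=g_k$ at the end of a finite chain. We have $f(x)=|x|^2/2$ at the iterates, and also outside the shells $\frac12|g_k|\le|x|\le\frac32|g_k|$.

**Proof**

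Within each chain, put $c_k=\sum_{j\ge k}\eta_j$ and $x_k=g_k+c_k$. Then $|c_k|\le2e^{-1/|g_k|}$ and

$$x_{k+1}-x_k=g_{k+1}-g_k-\eta_k=s_k.$$

Let $\varphi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Summing over all the chains, define

$$f(x)=\tfrac12|x|^2-\sum_k\varphi\Big(\frac{4(x-x_k)}{|g_k|}\Big)\,c_k^T(x-x_k).$$

The terms are supported in the stated shells, which are disjoint. Their derivatives of order $m$ are $O(|g_k|^{1-m}e^{-1/|g_k|})$. The sum therefore converges in every $C^m$, vanishes to infinite order at $0$, and has a small Hessian. Finally, $\nabla f(x_k)=x_k-c_k=g_k$. ∎

**Lemma 4**

Let a chain be at rest with last matrix $B$. Let $v$ be a smooth nonvanishing vector function of a matrix near $B$ and of a parameter $a$ in a compact set. For all small $h>0$, the chain can be extended by one pair so that the new matrix $B'$ and the new step $s'$ satisfy

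$$B'=B+O(h),\qquad s'=h\,v(B',a).$$

The new pair depends smoothly on $(h,a)$, including at $h=0$.

**Proof**

Let $s$ be the step at the last pair. We need a gradient $g'$ such that

$$g'=-hB'v(B',a),\qquad B'=U(B,s,g').$$

The implicit function theorem, applied at $h=0$ and $g'=0$, gives a smooth solution $g'=O(h)$. It is nonzero for $h\ne0$. Since $Es=0$, we have $\eta=g'$, so (10) holds for small $h$. ∎

**Definition 2**

Write $[p,t,\mu]=I+pp^T+\mu tt^T$, where $t$ is a unit vector orthogonal to $p$. A finite chain *offers* $p\in\Omega$ if, for every sufficiently small $\mu\ne0$, it has an extension at rest whose last matrix is

$$[\,p+O(\mu),\ t(p)+O(\mu),\ \mu\,].$$

The constants in this definition may depend on the chain.

In Lemmas 5–7, $p$ ranges over a compact subset of $\Omega$, and the constants in the statements are independent of the chain. In Lemmas 5 and 6, $\mu\ne0$ is small and the basis $t,w$ is close to $t(p),w(p)$. The quantities $R,R',S,\Lambda,\xi_\pm$ are formed with this basis, for which (i) and (ii) still hold.

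**Lemma 5**

A chain at rest at $B=[p,t,\mu]$ has an extension at rest at

$$[\,p+O(\mu),\ t+O(\mu),\ \Lambda\mu+O(\mu^2)\,]=B-\mu T(t,t)+\mu R\,T(w,w)+O(\mu^2).$$

One of the added steps satisfies $|g_{k+1}|\ge\frac12|\mu|\,|g_k|$.

**Proof**

The eigenvalues $|p|^2,\mu,0$ of $E$ are distinct. Apply Lemma 4 with $v$ equal to the unit eigenvector near $t$. Take $h$ so small that the matrix and this eigenvector change by $O(\mu^2)$. Then take an exact step. Its gradient ratio is $|\mu|+O(\mu^2)$, and by (4) the chain comes to rest at

$$B-\mu T(t,t)+O(\mu^2).$$

In the basis $t,w$, the quadratic form of $T(t,t)$ on $p^\perp$ is $\mathrm{diag}(1,R)$. So the small eigenvalues of the new error are $0$ and $-R\mu+O(\mu^2)\neq0$. The second has eigenvector $w+O(\mu)$.

Repeat the operation along that eigenvector. The form of $T(w,w)$ on $p^\perp$ is $\mathrm{diag}(R',1)$, and the statement follows. ∎

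**Lemma 6**

For either sign, a chain at rest at $B=[p,t,\mu]$ offers a point $p'=p+O(\mu)$ with

$$I+p'p'^T=B-\mu\,T(t+\xi_\pm w,t)+O(\mu^2). \tag{11}$$

**Proof**

We add four pairs, numbered $1$ to $4$.

*Removing the small eigenvalue.* For $(\xi,z)$ near $(\xi_\pm,0)$, put

$$s=t+\xi w+\mu z\,p/|p|^2.$$

Use Lemma 4 to obtain $B_1$ and $s_1=hs$, and then take an exact step. With $m=E_1s/\mu$, this gives

$$g_2=-h\mu m,\qquad B_2=U(B_1,s,-\mu m),\qquad E_2s=0 .$$

We want $E_2m=0$ as well. The vector $E_2m$ is orthogonal to $s$, and $s,p,w$ is a basis. So this requirement is equivalent to

$$\Psi(\xi,z):=\big(p^TE_2m,\ \mu^{-1}w^TE_2m\big)=0 .$$

At $h=0$ we have $m=t+zp$ and

$$E_2=pp^T+\mu\big(tt^T-T(t+\xi w,t+zp)\big)+O(\mu^2).$$

Thus, at $h=0$, the map $\Psi$ extends smoothly to $\mu=0$. There its first component is $z|p|^4$. When $z=0$, its second component is $-w^TT(t+\xi w,t)t=\xi\chi(\xi)$. By (ii), the point $(\xi_\pm,0)$ is a zero with invertible Jacobian.

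This nondegenerate zero persists for small $\mu$, moving by $O(\mu)$. For fixed $\mu$ it persists for small $h$. At the zero, $E_2$ annihilates the independent vectors $s$ and $m$, so $E_2=p'p'^T$. Fix $h>0$ so small that (11) holds.

*Varying the zero.* Let $n'\in p'^\perp$ be orthogonal to $s$ and close to $\xi_\pm t-w$. Then $n'^Tm$ is close to $\xi_\pm$ and is nonzero. At the zero, the derivative of $(\xi,z)\mapsto E_2m$ has rank two, with range $s^\perp$. Choose a line through the zero, with parameter $\nu$, along which this derivative is $(n'^Tm)n'$.

Differentiating $E_2s=0$ shows that the form of $dE_2/d\nu$ on $p'^\perp$ annihilates $s$. It is therefore a multiple of $n'n'^T$. By the choice of the line, the multiple is $1$.

*Creating a new small eigenvalue.* Put $t'=t(p')$, $w'=w(p')$, $T'=T_{I+p'p'^T}$ and $v=w'+\kappa p'$. The next step is $s_2=h\mu B_2^{-1}m$. Choose $g_3=h\mu\gamma v$. To first order in $(\nu,\kappa,\gamma)$,

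$$E_3=p'p'^T+\nu\,\frac{dE_2}{d\nu}+\gamma\,T'(m,w').$$

The vector $v$ is an eigenvector of $E_3$ exactly when

$$t'^TE_3v=0,\qquad (p'-\kappa|p'|^2w')^TE_3v=0 .$$

Both equations hold at $\nu=\kappa=\gamma=0$. The linear part of the first is

$$\nu\,(n'^Tt')(n'^Tw')+\gamma\,t'^TT'(m,w')w',$$

and its two coefficients are close to $-\xi_\pm$ and $1$. In the second equation, the coefficient of $\kappa$ is $|p'|^4$. Hence $\nu$ and $\kappa$ can be solved for as smooth functions of $\gamma$, with $d\nu/d\gamma$ close to $1/\xi_\pm$.

Along this curve, the derivative at $\gamma=0$ of the form of $E_3$ on $p'^\perp$ is close to $\mathrm{diag}(\xi_\pm,S_\pm)$ in the basis $t',w'$. By (ii), the eigenvalue belonging to $v$ is nonzero for small $\gamma\ne0$.

The step $s_3$ is parallel to $v$, and we make it exact. The chain comes to rest at

$$[\,p'+O(\gamma),\ t'+O(\gamma),\ \mu'(\gamma)\,].$$

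Here $\mu'$ is smooth, $\mu'(0)=0$, and $d\mu'/d\gamma$ at $0$ is close to $\xi_\pm-R'S_\pm\ne0$. Therefore $\mu'$ takes every sufficiently small nonzero value.

It remains to check (10). Lemma 4 covers the first step. The two exact steps have gradient ratios $O(\mu)$ and $O(\gamma)$. In the remaining step, $g_3$ and $\eta_2$ are $O(\gamma)$, while $g_2$ tends to a fixed nonzero vector as $\gamma\to0$. So (10) holds. ∎

The form of $T(t+\xi_\pm w,t)$ on $p^\perp$ is $\mathrm{diag}(1,0)$, because $\chi(\xi_\pm)=0$. The first term of $F_\pm$ has the same form. Thus the form of $F_\pm$ vanishes on $p^\perp$, and there are unique smooth vector fields $X_\pm$ on $\Omega$ with

$$F_\pm=X_\pm p^T+pX_\pm^T .$$

**Lemma 7**

Suppose that a chain offers $p$. For every small $\tau\ne0$ and either sign, it has an extension that offers

$$p+\tau X_\pm(p)+O(\tau^2).$$

One of the added steps satisfies $|g_{k+1}|\ge c|\tau|\,|g_k|$, where $c>0$. The admissible range of $\tau$ is independent of the chain.

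**Proof**

Let $\Lambda$ be evaluated at $p,t(p)$, and put $\mu_0=\tau\Lambda^{-M}$. For large $M$ the chain can be brought to rest at $[p_0,t_0,\mu_0]$ as in Definition 2. Apply Lemma 5 $M$ times, obtaining $[p_j,t_j,\mu_j]$. Let $\Lambda_0$ be the multiplier at $p_0,t_0$.

As long as $|\mu_j|\le2|\tau|$, induction using (i) gives

$$|\mu_{j+1}|\ge\tfrac32|\mu_j|,\qquad (p_j,t_j)=(p_0,t_0)+O(\mu_j),\qquad \mu_{j+1}=\Lambda_0\mu_j\big(1+O(\mu_j)\big).$$

Hence $\mu_j=\Lambda_0^j\mu_0(1+O(\tau))$.

We have $\Lambda_0-\Lambda=O(\mu_0)$, with a constant depending on the chain. Since $M\mu_0\to0$, the ratio $(\Lambda_0/\Lambda)^j$ tends to $1$ uniformly for $j\le M$. So for large $M$ the bound $|\mu_j|\le2|\tau|$ persists up to $j=M$, and

$$\mu_M=\tau+O(\tau^2),\qquad \sum_{j<M}\mu_j=\frac{\tau}{\Lambda-1}+O(\tau^2),\qquad \sum_{j<M}\mu_j^2=O(\tau^2).$$

The errors that depend on the chain tend to zero as $M\to\infty$. We take $M$ so large that they are below $\tau^2$.

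Add the changes given by Lemma 5, and then apply Lemma 6. The extended chain offers a point $p'$ with $p'p'^T=pp^T+\tau F_\pm+O(\tau^2)$. The last application of Lemma 5 supplies the required step. ∎

We use the following form of the theorem of Rashevskii (1938) and Chow (1939); see Agrachev and Sachkov (2004, Chapter 5). *If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral arcs of these fields, each traversed forwards or backwards.*

**Lemma 8**

If a chain offers a point of $\Omega$, then its extensions offer a dense subset of $\Omega$.

**Proof**

We have $J_L(\mathcal EL)=pp^T$. So for $s\perp p$, the matrix $\mathcal EL$ solves the homogeneous equation $J_L(Z)s=0$. It is therefore orthogonal to the least-norm solution $J_L^{-1}T(s,g)$. The matrices $F_\pm$ are combinations of such matrices $T(s,g)$, and hence $\omega(X_\pm)=0$.

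By (iii), $X_+$ and $X_-$ span $\ker\omega$. By (iv),

$$\omega([X_+,X_-])=-d\omega(X_+,X_-)\ne0 .$$

The Chow–Rashevskii theorem now joins the offered point to any other point of $\Omega$ by integral arcs of $X_\pm$.

These arcs have a compact neighborhood in $\Omega$. On it, Lemma 7 performs Euler steps of either sign, with uniform local error $O(\tau^2)$. A total of $O(1/|\tau|)$ steps follows the arcs, and by the discrete Gronwall inequality the final error is $O(\tau)$. ∎

**Theorem 2**

Let $n\ge3$. There is a positive definite matrix $A=L^*L^{*T}$ with the following properties. Let $\mathcal F$ be the class of functions $f\in C^\infty(\mathbb R^n)$ with $\nabla f(0)=0$, $\nabla^2f(0)=A$, and $\frac12A\preceq\nabla^2f\preceq2A$ everywhere.

(a) For every $\varepsilon>0$ there are $f\in\mathcal F$ and an infinite sequence generated by (1), (3), with every update unique, such that

$$x_k\to0,\qquad \sup_k\|L_k-L^*\|_F\le\varepsilon,\qquad \liminf_k\|L_k-L^*\|_F=0,\qquad \limsup_k\frac{|x_{k+1}|}{|x_k|}>0 .$$

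In particular, every neighborhood of $(0,L^*)$ contains a starting pair from which the convergence is not q-superlinear.

(b) There is $f\in\mathcal F$ such that every neighborhood of $(0,L^*)$ contains a starting pair from which the method breaks down. After finitely many steps, every solution of (3) is singular, and the equation for the next step has no solution.

(c) For the same $f$ and every $M>0$, every neighborhood of $(0,L^*)$ also contains a starting pair from which the method is well defined up to an iterate with $|x_k|>M$.

**Proof**

First let $n=3$ and $A=CC^T$, with $\beta$ and $\rho$ small as in Lemma 2.

*The choice of $\delta$.* Fix $\hat p\in\Omega$ and let $L=L(\hat p)$. Consider (3) with $s=y=e_3$. Its constraints are

$$K_{11}K_{31}=0,\qquad K_{21}K_{31}+K_{22}K_{32}=0,\qquad K_{31}^2+K_{32}^2+K_{33}^2=1. \tag{12}$$

Let $\ell$ be the third row of $L$, and put $D_0=|\ell-e_3^T|$. Since $\rho$ is small, $D_0<\frac12<\min(l_{22},l_{33})$.

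A feasible $K$ with $\|K-L\|_C<D_0$ has $K_{22}K_{33}\ne0$. It also has $K_{11}=0$. Otherwise (12) would force its third row to be $\pm e_3^T$, at a cost of at least $D_0$.

We now exhibit such a matrix $\hat K$. Its first row is zero and its second row is $(\beta l_{11}+l_{21},\,l_{22},\,0)$. Its third row is the unit vector nearest to $\ell$ in the plane orthogonal to the second row.

That plane is spanned by the orthogonal vectors $e_3^T$ and $(l_{22},-\beta l_{11}-l_{21},0)$. The inner product of the latter with $\ell$ is

$$\hat p_3(\hat p_1-\beta\hat p_2)+O(|\hat p|^4)\ne0 .$$

So the third row of $\hat K$ lies at a distance $D_1<D_0$ from $\ell$, and $\hat K_{31}\hat K_{33}\ne0$. Neither $D_0$ nor $D_1$ depends on $\delta$. Fix $\delta\in(0,\delta_0]$ so that

$$\|\hat K-L\|_C^2=\delta^2l_{11}^2+D_1^2<D_0^2 .$$

These inequalities, together with $E_{13}\ne0$, persist for all $B$ in a neighborhood $\mathcal N$ of $I+\hat p\hat p^T$.

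*Starting chains.* The single pair $B_0=[p,t(p),\mu]$, $g_0=h\,w(p)$ is a chain at rest. For small $\mu\neq0$ it offers a point of $\Omega$, by Lemma 6. Here $B_0$ can be arbitrarily close to $I$, and $g_0$ can be arbitrarily small.

*Proof of (b) and (c).* By Lemma 8, any starting chain can be extended until it is at rest in $\mathcal N$. Use Lemma 4 to add a last pair $(B,g)$ with $B\in\mathcal N$ and step $s=h(e_3+\nu e_1)$. The number $h$ is fixed independently of the small parameter $\nu$.

Let the next gradient be $g^+=-Es$, so that $y=s$. Then $0<|g^+|\le|g|/4$. As $\nu\to0$, the first component of $g^+$ stays away from zero.

If $\nu=0$, every solution $K$ of (3) has $K_{11}=0$. The first row of $KK^T$ then vanishes, so $KK^Ts^+=-g^+$ has no solution.

Now let $\nu\to0$ through nonzero values. At $\hat K$, the Jacobian of (12) in $(K_{11},K_{21},K_{33})$ is $\mathrm{diag}(\hat K_{31},\hat K_{31},2\hat K_{33})$, which is invertible. So there are feasible matrices tending to $\hat K$. Every limit of minimizers therefore satisfies (12) and lies at a distance less than $D_0$ from the limiting factor.

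It follows that all minimizers satisfy $K_{22}K_{33}\ne0$ for small $\nu$, and that $K_{11}\to0$. Also $K_{11}\ne0$, because the first component of $y$ is nonzero. Thus $K$ is nonsingular, while the first row of $KK^T$ tends to zero. Hence $|s^+|\to\infty$.

Construct a sequence of such finite chains, with $(g_0,B_0)\to(0,I)$. Let them alternate between $\nu=0$ and values of $\nu$ for which $|s^+|$ tends to infinity. Start each chain with a gradient shorter than a quarter of the preceding $g^+$.

Lemma 3 realizes all these chains by a single function. The point following the last pair of a chain is $g+s=g^+$. It lies outside all the shells, so the gradient there is indeed $g^+$. This proves (b) and (c).

*Proof of (a).* Keep $\delta$ fixed. Decrease $\rho$ until every factor in a chain lies within $\varepsilon$ of $I$ in the norm $\|\cdot\|_C$. Lemma 2 remains valid. Fix a closed ball in the new set $\Omega$, and a number $\tau\ne0$ for which Lemma 7 applies on that ball.

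Extend a starting chain by repeating the following operations for $j=1,2,\dots$

1. By Lemma 8, make the chain offer a point of the ball.
2. Apply Lemma 7 with the fixed $\tau$.
3. By Lemma 8, bring the chain to rest at some $[p,t,\mu]$ with $|p|<1/j$ and $|\mu|<1/j$. Take $\mu$ small enough for Lemma 6, so that the chain again offers a point of $\Omega$.

The resulting infinite chain satisfies $\liminf\|B_k-I\|_F=0$. It also satisfies $|g_{k+1}|\ge c|\tau|\,|g_k|$ infinitely often. Realize it by Lemma 3. Since $|x_k|/|g_k|\to1$, we obtain (a). Its last sentence follows by taking tails of the sequence. All these conclusions survive the return to the original coordinates.

*Higher dimensions.* Add $\frac12\sum_{i>3}x_i^2$ to $f$, and start with zero additional coordinates and the factor $L\oplus I$. Write a candidate in (3) with lower triangular blocks $K_1,K_2,K_3$, where $K_1$ is $3\times3$ and $K_2$ lies below it. The constraints are $K_1K_1^Ts=y$ and $K_2K_1^Ts=0$. The squared distance is

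$$\|K_1-L\|_F^2+\|K_2\|_F^2+\|K_3-I\|_F^2.$$

Every minimizer therefore has $K_2=0$ and $K_3=I$, and the three-dimensional iteration is reproduced. ∎

**Corollary 1**

Let $0<c_1<\frac12$ and $c_1<c_2<1$. The matrix $A$ and the examples in Theorem 2(a) and (b) can be chosen so that every step satisfies the strong Wolfe conditions with these constants. Hence a Wolfe line search that tries the unit step first prevents neither failure.

**Proof**

The construction is unchanged if $1/4$ in (10) is replaced by a smaller number $\theta>0$, and $\rho^2\le\theta/2$. With a small first gradient, we have $x_k=g_k+O(\theta|g_k|)$ and $s_k=-g_k+O(\theta|g_k|)$. Also $f(x_k)=|x_k|^2/2$. Therefore

$$\frac{f(x_{k+1})-f(x_k)}{g_k^Ts_k}=\frac12+O(\theta),\qquad \frac{|g_{k+1}^Ts_k|}{|g_k^Ts_k|}=O(\theta),$$

with absolute constants. Both ratios are invariant under the change of coordinates, so it suffices to take $\theta$ small. ∎

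## CONCLUSION

The least-change choice in (2) gives a symmetric secant update that is uniquely defined near the solution. Under Assumption I, it is locally q-superlinearly convergent in two variables. In three or more variables, even for smooth uniformly convex functions, neither local convergence nor the q-superlinear rate is guaranteed.

The cause is the condition $\omega\wedge d\omega\ne0$. For a fixed inner product on the matrices $B$ themselves, the corresponding form is exact, and the small cycles used above cannot accumulate into a larger error. For the Frobenius norm on the factor, they can.

The counterexamples use an ill-conditioned Hessian, nonquadratic functions and specially chosen starting data. We make no claim about typical starting points, and we report no numerical experiments. It remains open whether the method can fail on a quadratic, or on a function with a well-conditioned Hessian at its minimizer.

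## REFERENCES

Agrachev A. A. and Sachkov Yu. L. 2004. *Control Theory from the Geometric Viewpoint*. Springer.

Broyden C. G., Dennis J. E. and Moré J. J. 1973. *On the local and superlinear convergence of quasi-Newton methods*. J. Inst. Math. Appl., 12: 223–245.

Chow W.-L. 1939. *Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung*. Math. Ann., 117: 98–105.

Dennis J. E. and Marwil E. S. 1982. *Direct secant updates of matrix factorizations*. Math. Comp., 38: 459–474.

Dennis J. E. and Schnabel R. B. 1980. *A new derivation of symmetric positive definite secant updates*. Report CU-CS-185-80, University of Colorado.

Dennis J. E. and Walker H. F. 1981. *Convergence theorems for least-change secant update methods*. SIAM J. Numer. Anal., 18: 949–987.

Hart W. E. 1990. *Quasi-Newton methods for sparse nonlinear systems*. Memorandum CSM-151, University of Essex. (As described by Mahmood.)

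Johnson G. W. and Austria N. H. 1983. *A quasi-Newton method employing direct secant updates of matrix factorizations*. SIAM J. Numer. Anal., 20: 315–325.

Liu B., Li C. and Wen Z. 2026. *The minimum Q-order of BFGS with exact line search is one*. arXiv:2609.00596.

Mahmood S. S. *The Cholesky update for unconstrained optimization*. Almustansiriya University.

Martínez J. M. 1990. *Local convergence theory of inexact Newton methods based on structured least change updates*. Math. Comp., 55: 143–167.

Rashevskii P. K. 1938. *On the connectability of any two points of a completely nonholonomic space by an admissible curve* (in Russian). Uch. Zap. Ped. Inst. im. Libknekhta, 2: 83–94.
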